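\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dint}{\,\mathrm{d}}
\newcommand{\SSS}{\mathbb S}
\newcommand{\B}{\mathbb B}
\newcommand{\bX}{\mathbf X}
\newcommand{\cR}{\mathcal R}
\newcommand{\cJ}{\mathcal J}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}

\begin{document}

\title[Limit theorems for the arithmetic-geometric mean ratio]{A short proof of the limit theorems for the arithmetic-geometric mean ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{arithmetic-geometric mean inequality; central limit theorem; large deviations; surface measure}
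\subjclass[2020]{Primary: 52A23, 60F05, 60F10}

\begin{abstract}
Kabluchko, Prochno, and Vysotsky [Studia Math.\ 253, 2020] proved a central limit theorem and a large deviations principle for the ratio of the geometric mean to the $p$-th power mean of the absolute coordinates of a random point. Here $1\le p<\infty$ is fixed, and the point is uniform in the $\ell_p^n$-ball or follows the cone or the surface measure on its boundary. We deduce both theorems, for all three distributions at once, from a single asymptotic formula for the moments of the ratio. The tools are integration in polar coordinates, Stirling's formula, and the continuity theorem for moment generating functions. No theorem of large deviations theory and no total variation estimate is used.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and main results}

For $p>0$ and $x\in\R^n$, the inequality of arithmetic and geometric means, applied to $|x_1|^p,\dots,|x_n|^p$, gives
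\[
\Big(\prod_{i=1}^n|x_i|\Big)^{1/n}\le\Big(\frac1n\sum_{i=1}^n|x_i|^p\Big)^{1/p}.
\]
In high dimensions only a constant factor is lost at most points. Gluskin and Milman \cite{GM} discovered this for $p=2$ and the uniform measure on the Euclidean sphere. Aldaz \cite{A} showed for $p=1,2$ that the ratio of the two sides concentrates at an explicit constant. In statistics, the same ratio had been studied for gamma samples; see Glaser \cite{G}. Kabluchko, Prochno, and Vysotsky \cite{KPV} determined its fluctuations and its large deviations for every $p\ge1$. The purpose of this note is to give one short proof of their two theorems.

Fix $p\in[1,\infty)$, and let $\B_p^n$ and $\SSS_p^{n-1}$ be the unit ball and the unit sphere of the norm $\|x\|_p=(\sum_i|x_i|^p)^{1/p}$. The sphere carries the cone probability measure $\mu_p$ and the surface probability measure $\sigma_p$; see Subsection~\ref{subsec:balls}. For a random vector $\bX_n=(X_1^{(n)},\dots,X_n^{(n)})$, put
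\[
\cR_n:=\frac{\big(\prod_{i=1}^n|X_i^{(n)}|\big)^{1/n}}{\big(\frac1n\sum_{i=1}^n|X_i^{(n)}|^p\big)^{1/p}}.
\]
With $\psi=\Gamma'/\Gamma$, let
\[
H(v):=\psi(v)-\log v\qquad\text{and}\qquad m_p:=\frac1pH\Big(\frac1p\Big)=\frac{\psi(\frac1p)+\log p}{p}.
\]
We check in Subsection~\ref{subsec:gamma} that $H$ is an increasing bijection from $(0,\infty)$ onto $(-\infty,0)$. In particular, $m_p<0$. The first result is \cite[Theorem 1.1 and Remark 1.3]{KPV}.

\begin{thm}\label{thm:CLT}
Let $p\in[1,\infty)$, and let $\bX_n$ have the uniform distribution on $\B_p^n$, the distribution $\mu_p$, or the distribution $\sigma_p$. If $\Phi$ is the standard normal distribution function, then
\[
\lim_{n\to\infty}\Pro\Big[\cR_n\ge e^{m_p}\Big(1+\frac a{\sqrt n}\Big)\Big]=1-\Phi\Bigg(\frac{pa}{\sqrt{\psi'(\frac1p)-p}}\Bigg),\qquad a\in\R.
\]
The limit is the same with $n^{1/p}\big(\prod_{i=1}^n|X_i^{(n)}|\big)^{1/n}$ in place of $\cR_n$.
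\end{thm}

The second result is \cite[Theorem 1.4 and Remark 1.5(b)]{KPV}. For $\theta\in(0,1)$, write $G=G_p(\theta):=H^{-1}(p\log\theta)$ and
\[
\cJ_p(\theta):=(pG-1)\log\theta+G(\log G-1)-\log\Gamma(G)+\frac1p+\frac1p\log p+\log\Gamma\Big(\frac1p\Big).
\]
Outside $(0,1)$, set $\cJ_p:=+\infty$.

\begin{thm}\label{thm:LDP}
Under the assumptions of Theorem~\ref{thm:CLT},
\begin{align}
\lim_{n\to\infty}\frac1n\log\Pro[\cR_n\ge\theta]&=-\cJ_p(\theta),\qquad\theta\in[e^{m_p},1),\label{eq:upper}\\
\lim_{n\to\infty}\frac1n\log\Pro[\cR_n\le\theta]&=-\cJ_p(\theta),\qquad\theta\in(0,e^{m_p}].\label{eq:lower}
\end{align}
We have $\cJ_p\ge0$, $\cJ_p(e^{m_p})=0$, and $\cJ_p(0+)=\cJ_p(1-)=+\infty$. Moreover, for every Borel set $A\subseteq\R$ with interior $A^\circ$ and closure $\overline A$,
\begin{equation}\label{eq:LDP}
-\inf_{A^\circ}\cJ_p\le\liminf_{n\to\infty}\frac1n\log\Pro[\cR_n\in A]\le\limsup_{n\to\infty}\frac1n\log\Pro[\cR_n\in A]\le-\inf_{\overline A}\cJ_p.
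\end{equation}
\end{thm}

In \cite{KPV}, the ratio is represented as a function of a two-dimensional sum of independent vectors. Theorem~\ref{thm:CLT} then comes from the bivariate central limit theorem and a linearization. Theorem~\ref{thm:LDP} comes from Cram\'er's theorem in $\R^2$ and the contraction principle, which require a Legendre transform in two variables, a constrained minimization, and a separate analysis at $\theta=1$. Each theorem is afterwards carried over to $\sigma_p$ by its own argument: the first by the total variation bound of Naor and Romik \cite[Theorem 2]{NR}, the second by pointwise density bounds.

Later work has refined these results. Th\"ale \cite{T} obtained a Berry--Esseen type bound and moderate deviations. Kaufmann and Th\"ale \cite{KT} studied sharp tail asymptotics, using Theorem~\ref{thm:LDP} as an input. Fr\"uhwirth, Juhos, and Prochno \cite{FJP} extended Theorem~\ref{thm:CLT} to Maclaurin's inequality, again through independent variables and a comparison of $\sigma_p$ with $\mu_p$.

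Our proof works with the single random variable $\cR_n$. We show that, for each of the three distributions,
\begin{equation}\label{eq:intro}
\E\,\cR_n^{ns}\sim c(s)\,e^{n\Lambda(s)}\qquad\text{locally uniformly in }s>-1,
\end{equation}
where $\Lambda$ is explicit and only the factor $c(s)>0$ depends on the distribution. This factor cancels in the limit from quotients of nearby moments. Hence $\log\cR_n$ is asymptotically normal after the probability measure has been weighted by $\cR_n^{ns}$, whatever the value of $s$. The case $s=0$ gives Theorem~\ref{thm:CLT}, and the case $\Lambda'(s)=\log\theta$ gives Theorem~\ref{thm:LDP} together with the formula for $\cJ_p$.

\begin{rmk}
(a) The ingredients have the following origins. Computing the moments by polar integration is the method of \cite{GM} for $p=2$ and of \cite[Lemma 3.1]{A} for $p=1$, where they are inserted into Chebyshev's inequality. These are the arguments closest to ours. The weight $W_n$ below is a multiple of the density found in \cite[Lemma 2]{NR}, whose near constancy also underlies the total variation bound there; for its derivation from the coarea formula, see \cite[Lemma 2.1]{AB}. Exact integral formulas for the mixed moments of $\sigma_p$, $p>1$, are given in \cite{KMP}. The change of measure is Cram\'er's classical device (see \cite[Section 2.2]{DZ}). Finally, \eqref{eq:intro} is a real-variable form of mod-$\phi$ convergence \cite{FMN}, which is applied to other models with gamma-type moments in \cite{EK}. What we add is that \eqref{eq:intro} has a short proof that includes $\sigma_p$, and that it replaces all the steps of \cite{KPV} listed above.

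\noindent(b) The assumption $p\ge1$ is used only for $\sigma_p$. For the other two distributions the proof is valid for all $p>0$, in agreement with \cite[Remark 1.5(c)]{KPV}.
\end{rmk}

\section{Preliminaries}

\subsection{Notation}

From now on, $p$ and the choice among the three distributions are fixed, and $n\ge2$. We write $|\cdot|$ for the Lebesgue measure of a set, $\mathcal H^{n-1}$ for the $(n-1)$-dimensional Hausdorff measure, and $a_n\sim b_n$ if $a_n/b_n\to1$.

\subsection{Polar integration on $\ell_p^n$-balls}\label{subsec:balls}

For a Borel set $A\subseteq\SSS_p^{n-1}$, the cone and surface measures are
\[
\mu_p(A):=\frac{|\{ru:0\le r\le1,\ u\in A\}|}{|\B_p^n|},\qquad\sigma_p(A):=\frac{\mathcal H^{n-1}(A)}{\mathcal H^{n-1}(\SSS_p^{n-1})}.
\]
One parameter will record the distribution of $\bX_n$: let $b:=0$ for the uniform distribution on $\B_p^n$ and for $\mu_p$, and let $b:=1-1/p$ for $\sigma_p$. Put
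\[
\Theta_n:=\frac{\bX_n}{\|\bX_n\|_p},\qquad W_n(x):=\Big(\frac1n\sum_{i=1}^n|x_i|^{2pb}\Big)^{1/2},
\]
where $W_n\equiv1$ if $b=0$.

\begin{lemma}\label{lem:polar}
There is a constant $C_n\in(0,\infty)$ such that, for every Borel function $g:\R^n\to[0,\infty]$,
\begin{equation}\label{eq:polar}
\int_{\R^n}g(x)W_n(x)\dint x=C_n\int_0^\infty r^{n-1+pb}\,\E\,g(r\Theta_n)\dint r.
\end{equation}
\end{lemma}

\begin{proof}
For the first two distributions, $\Theta_n$ has law $\mu_p$ by definition. Take $C_n=n|\B_p^n|$. If $g$ is the indicator of a sector $\{ru:0<r\le\rho,\ u\in A\}$, both sides equal $\rho^n|\B_p^n|\,\mu_p(A)$. This suffices, since the sectors are closed under intersection and generate the Borel sets of $\R^n\setminus\{0\}$.

For $\sigma_p$ we use the coarea formula \cite[Section 3.4]{EG}: if $N:\R^n\to\R$ is Lipschitz and $f\ge0$ is Borel, then
\[
\int_{\R^n}f\,\|\nabla N\|_2\dint x=\int_\R\int_{\{N=r\}}f\dint\mathcal H^{n-1}\dint r.
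\]
For $N=\|\cdot\|_p$ we have $|\partial_iN|=|x_i|^{p-1}N^{1-p}$, and so $W_n=n^{-1/2}N^{p-1}\|\nabla N\|_2$, almost everywhere. Take $f=n^{-1/2}N^{p-1}g$ and rescale $\{N=r\}$ to $\SSS_p^{n-1}$. This gives \eqref{eq:polar} with $C_n=n^{-1/2}\mathcal H^{n-1}(\SSS_p^{n-1})$.
\end{proof}

By \eqref{eq:polar}, $\Theta_n$ almost surely avoids any given Borel cone of Lebesgue measure zero. The points with a zero coordinate or with $|x_1|=\dots=|x_n|$ form such a cone, so $0<\cR_n<1$ almost surely.

\subsection{The gamma function}\label{subsec:gamma}

We use Stirling's formula in the form
\begin{equation}\label{eq:stirling}
\Gamma(x+b)\sim\sqrt{2\pi}\,x^{x+b-1/2}e^{-x}\qquad(x\to\infty,\ b\ge0\text{ fixed}).
\end{equation}
For $v>0$ we have $\psi'(v)=\sum_{k\ge0}(v+k)^{-2}>\int_v^\infty t^{-2}\dint t=1/v$, so $H'>0$. Since $\psi$ increases and $\int_v^{v+1}\psi(t)\dint t=\log v$, we also have $\psi(v)<\log v<\psi(v+1)=\psi(v)+1/v$, so $H(v)\to0$ as $v\to\infty$. Finally, $H(v)=\psi(v+1)-1/v-\log v\to-\infty$ as $v\downarrow0$. Thus $H$ is an increasing bijection from $(0,\infty)$ onto $(-\infty,0)$.

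For $v>0$ and $s>-1$, define
\[
K(v):=\log\Gamma(v)-v\log v+v,\qquad\Lambda(s):=K\Big(\frac{1+s}p\Big)-K\Big(\frac1p\Big).
\]
Then $K'=H$, and therefore
\begin{equation}\label{eq:derivatives}
\Lambda'(s)=\frac1pH\Big(\frac{1+s}p\Big),\qquad\Lambda''>0,\qquad\Lambda'(0)=m_p,\qquad\Lambda''(0)=\frac{\psi'(\frac1p)-p}{p^2}.
\end{equation}

\subsection{Moment generating functions}

The only probabilistic limit theorem we quote is the following case of the continuity theorem \cite[Theorem 3]{C}.

\begin{proposition}\label{prop:curtiss}
Let $\tau>0$, and let $\nu_n$ be probability measures on $\R$ whose moment generating functions are finite on $(-1,1)$ for all large $n$. If $\int e^{tx}\,\nu_n(\mathrm dx)\to e^{\tau^2t^2/2}$ for every $t\in(-1,1)$, then $\nu_n$ converges weakly to the normal law $\mathcal N(0,\tau^2)$.
\end{proposition}

\section{The CLT for the arithmetic-geometric mean ratio}

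Let $M_n(s):=\E\,\cR_n^{ns}$. We first prove \eqref{eq:intro}, in the sequential form that we need.

\begin{proposition}\label{prop:moments}
For $s>-1$, the moment $M_n(s)$ is finite, and there is $c(s)\in(0,\infty)$ such that
\[
M_n(s_n)\sim c(s)\,e^{n\Lambda(s_n)}\qquad\text{whenever }s_n\to s.
\]
\end{proposition}

\begin{proof}
Put $v=(1+s)/p$ and apply Lemma~\ref{lem:polar} to $g(x)=\prod_{i=1}^n|x_i|^se^{-|x_i|^p}$. The substitution $y_i=|x_i|^p$ turns the left side of \eqref{eq:polar} into
\[
\Big(\frac{2\Gamma(v)}p\Big)^nw_n(v),\qquad w_n(v):=\E\Big[\Big(\frac1n\sum_{i=1}^nY_i^{2b}\Big)^{1/2}\Big],
\]
where $Y_1,\dots,Y_n$ are independent with density $y^{v-1}e^{-y}/\Gamma(v)$ on $(0,\infty)$. Since $g(r\Theta_n)=r^{ns}e^{-r^p}n^{-ns/p}\cR_n^{ns}$, the right side equals $C_np^{-1}\Gamma(nv+b)\,n^{-ns/p}M_n(s)$. Hence
\begin{equation}\label{eq:exact}
M_n(s)=C_n'\,\frac{n^{nv}\,\Gamma(v)^n}{\Gamma(nv+b)}\,w_n(v),
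\end{equation}
where $C_n'\in(0,\infty)$ does not depend on $s$.

Let $w(v):=(\E Y_1^{2b})^{1/2}=(\Gamma(v+2b)/\Gamma(v))^{1/2}$. The inequality $|\sqrt z-w|\le|z-w^2|/w$ and the Cauchy--Schwarz inequality give
\[
|w_n(v)-w(v)|^2\le\frac{\Var(Y_1^{2b})}{n\,w(v)^2}\le\frac{\Gamma(v+4b)}{n\,\Gamma(v+2b)}.
\]
So $M_n(s)$ is finite, and $w_n(v_n)\to w(v)$ for $v_n:=(1+s_n)/p\to v$. Applying \eqref{eq:stirling} to the denominator in \eqref{eq:exact}, we obtain
\[
M_n(s_n)\sim\frac{C_n'\,n^{1/2-b}}{\sqrt{2\pi}}\,\kappa(v)\,e^{nK(v_n)},\qquad\kappa(v):=v^{1/2-b}w(v).
\]
Divide this by the same relation for $M_n(0)=1$. The claim follows with $c(s)=\kappa(v)/\kappa(1/p)$.
\end{proof}

For $s>-1$, define a probability measure $\Pro_{n,s}$, with expectation $\E_{n,s}$, and a random variable $T_{n,s}$ by
\[
\frac{\mathrm d\Pro_{n,s}}{\mathrm d\Pro}:=\frac{\cR_n^{ns}}{M_n(s)},\qquad T_{n,s}:=\sqrt n\,\big(\log\cR_n-\Lambda'(s)\big).
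\]

\begin{proposition}\label{prop:tilted}
For every $s>-1$, the law of $T_{n,s}$ under $\Pro_{n,s}$ converges weakly to $\mathcal N(0,\Lambda''(s))$.
\end{proposition}

\begin{proof}
Let $|t|<1$, and let $n$ be so large that $s-1/\sqrt n>-1$. By Proposition~\ref{prop:moments},
\[
\E_{n,s}\,e^{tT_{n,s}}=e^{-t\sqrt n\,\Lambda'(s)}\,\frac{M_n(s+t/\sqrt n)}{M_n(s)}\sim\exp\Big(n\Big[\Lambda\Big(s+\frac t{\sqrt n}\Big)-\Lambda(s)-\frac t{\sqrt n}\Lambda'(s)\Big]\Big).
\]
By Taylor's formula this tends to $e^{\Lambda''(s)t^2/2}$, and Proposition~\ref{prop:curtiss} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:CLT}]
For large $n$, the event in the theorem is $\{T_{n,0}\ge a_n\}$, where $a_n=\sqrt n\log(1+a/\sqrt n)\to a$. Since $\Pro_{n,0}=\Pro$, Proposition~\ref{prop:tilted} shows that its probability tends to $1-\Phi(a/\sqrt{\Lambda''(0)})$. By \eqref{eq:derivatives}, this is the stated limit.

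The last assertion replaces $\cR_n$ by $\|\bX_n\|_p\cR_n$, which adds $\sqrt n\log\|\bX_n\|_p$ to $T_{n,0}$. This term vanishes on the sphere. For the ball it tends to zero in probability, because $\|\bX_n\|_p^n$ is uniform on $[0,1]$.
\end{proof}

\section{The LDP for the arithmetic-geometric mean ratio}

We now choose $s$ so that a given value $\theta$ becomes typical under $\Pro_{n,s}$.

\begin{proof}[Proof of Theorem~\ref{thm:LDP}]
Fix $\theta\in(0,1)$ and put $s:=pG_p(\theta)-1>-1$. By \eqref{eq:derivatives}, $\Lambda'(s)=\log\theta$, and $s$ has the sign of $\log\theta-m_p$. The definitions of $\cJ_p$ and $\Lambda$, followed by the convexity of $\Lambda$, give
\begin{equation}\label{eq:rate}
\cJ_p(\theta)=s\log\theta-\Lambda(s)\ge u\log\theta-\Lambda(u)\qquad\text{for all }u>-1.
\end{equation}
The choice $u=0$ shows that $\cJ_p\ge0$, with equality at $\theta=e^{m_p}$, where $s=0$. The choice $u=-1/2$ shows that $\cJ_p(0+)=+\infty$. Also, $\liminf_{\theta\uparrow1}\cJ_p(\theta)\ge-\Lambda(u)$ for every $u>-1$, and $-\Lambda(u)=\frac12\log u+O(1)$ as $u\to\infty$ by \eqref{eq:stirling}. Hence $\cJ_p(1-)=+\infty$.

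We turn to the probabilities. As $\cR_n^{ns}=\theta^{ns}e^{s\sqrt n\,T_{n,s}}$, every event $D_n$ satisfies
\begin{equation}\label{eq:change}
\Pro[D_n]=\theta^{-ns}M_n(s)\;\E_{n,s}\big[e^{-s\sqrt n\,T_{n,s}}\mathbf 1_{D_n}\big].
\end{equation}
Here $\theta^{-ns}M_n(s)\sim c(s)e^{-n\cJ_p(\theta)}$, by Proposition~\ref{prop:moments} and \eqref{eq:rate}. Choose $\eps\in\{-1,1\}$ with $\eps s\ge0$, either sign being allowed if $s=0$, and suppose that
\begin{equation}\label{eq:sandwich}
\{0\le\eps T_{n,s}\le1\}\subseteq D_n\subseteq\{\eps T_{n,s}\ge0\}.
\end{equation}
Then the expectation in \eqref{eq:change} lies between $e^{-|s|\sqrt n}\,\Pro_{n,s}[0\le\eps T_{n,s}\le1]$ and $1$. The last probability has a positive limit by Proposition~\ref{prop:tilted}. Therefore
\begin{equation}\label{eq:final}
\log\Pro[D_n]=-n\cJ_p(\theta)+O(\sqrt n).
\end{equation}
The largest event allowed in \eqref{eq:sandwich} is $\{\cR_n\ge\theta\}$ if $\eps=1$, and $\{\cR_n\le\theta\}$ if $\eps=-1$. This proves \eqref{eq:upper} and \eqref{eq:lower}.

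It remains to prove \eqref{eq:LDP}. On the smallest event allowed in \eqref{eq:sandwich} we have $|\log(\cR_n/\theta)|\le1/\sqrt n$. If $\theta\in A^\circ\cap(0,1)$, this event is contained in $\{\cR_n\in A\}$ for large $n$, so \eqref{eq:final} yields the lower bound. For the upper bound, let $\theta_-:=\max(\overline A\cap[0,e^{m_p}])$ and $\theta_+:=\min(\overline A\cap[e^{m_p},1])$. Then
\[
\Pro[\cR_n\in A]\le\Pro[\cR_n\le\theta_-]+\Pro[\cR_n\ge\theta_+],
\]
where a term is omitted if the corresponding set is empty. A term with $\theta_-=0$ or $\theta_+=1$ vanishes, since $0<\cR_n<1$ almost surely. By \eqref{eq:upper} and \eqref{eq:lower}, each remaining term has exponential rate $\cJ_p(\theta_\pm)\ge\inf_{\overline A}\cJ_p$, which gives the upper bound.
\end{proof}

\end{document}
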